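# Affine-Scaling Iteration Counts on the Regular Discretizations of Powell's Semi-Infinite Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

On Powell's semi-infinite linear program, whose feasible set is a disk, the affine-scaling algorithm can converge to a nonoptimal boundary point. We determine how long it takes to solve the approximating problems, whose feasible sets are regular $m$-gons. Fix a step fraction $0<\gamma<1$ and a starting point in the open disk, off the diameter through the optimum. We show that, in exact arithmetic, reaching accuracy $m^{-2}$ takes
$$\frac{\delta^2}{8\pi^2}\,m^2\log_2(m\log m)+O(m^2)$$
iterations, where $\delta>0$ is the angle by which the semi-infinite algorithm misses the optimum. For the shorter steps $\gamma=\chi/\log m$, we find an explicit threshold $\chi_*$ depending on the starting point. The count is $m^{o(1)}$ for $\chi\le\chi_*$ and $m^{2(1-\chi_*/\chi)+o(1)}$ for $\chi>\chi_*$.

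Key words: affine-scaling algorithms, semi-infinite programming, discretization, iteration complexity, interior point methods.

## 1 Introduction.

One reason to run a linear programming algorithm on a semi-infinite problem is to learn how it will cope with a large finite number of constraints. Ferris and Philpott [3] extended the affine-scaling algorithm [2], [10] to such problems, and Todd [6] examined which interior-point methods have semi-infinite limits.

Vanderbei [9] analyzed affine scaling on an example of Powell. He proved that for each step fraction there are starting points, near the boundary, from which the iterates have a nonoptimal limit. He also observed that the finite approximations behave differently: by a theorem of Tsuchiya and Muramatsu [7], the algorithm solves every one of them if the step fraction is at most $2/3$. Thus the limit in the number of iterations and the limit in the number of constraints cannot be interchanged.

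In this paper we ask on what time scale the finite algorithm gets past the point where the semi-infinite one stops. We know of no earlier estimate of this time, but two results are closely related. Megiddo and Shub [4] showed that, on a given polytope, affine-scaling trajectories started sufficiently near the boundary can follow a path of edges. Powell [5] used a discretization of the disk to show that Karmarkar's algorithm can imitate the simplex method and need a number of iterations proportional to the number $m$ of constraints. Our starting point is fixed independently of $m$ and may be as near the center as desired. The iterates nevertheless end up following the edges, and they slow down as they go, so that the count is of order $m^2\log m$. (For other asymptotic analyses based on the semi-infinite limit, see [8].)

Powell's problem is to minimize $x_2$ subject to $x_1\cos\theta+x_2\sin\theta\le1$ for all $\theta$. The approximations considered in [9] retain the constraints with $\theta=2\pi i/m$. We measure angles from the optimal point $(0,-1)$, and put
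$$a(\phi)=(\sin\phi,-\cos\phi),\qquad h=2\pi/m,\qquad \phi_i=(i+\omega)h,\qquad a_i=a(\phi_i).$$
Here $\omega$ is the fractional part of $m/4$, and indices are taken modulo $m$. The approximating problem is then
$$\begin{array}{rl}\text{Minimize}&x_2\\ \text{subject to}&w_i:=1-a_i^Tx\ge0,\quad 1\le i\le m.\end{array}\tag{1.1}$$
An iteration replaces the interior point $x$ by $x+\Delta x$, where $\Delta x$ is a positive multiple of
$$H^{-1}\begin{bmatrix}0\\-1\end{bmatrix},\qquad H=\sum_i\frac{a_ia_i^T}{w_i^2},$$
and covers the fraction $\gamma$ of the distance to the boundary. The objective decreases at every step. The semi-infinite algorithm is defined in the same way on the unit disk, with $H$ replaced by
$$H_\infty=\frac1{2\pi}\int_0^{2\pi}\frac{a(\theta)a(\theta)^T}{(1-a(\theta)^Tx)^2}\,d\theta .$$

We fix a starting point $x^{(0)}$ in the open disk with $x^{(0)}_1\ne0$. Our arguments apply to every $\omega\in\{0,\frac14,\frac12,\frac34\}$, so by reflection we may assume that $x_1^{(0)}>0$. We also fix $\nu\ge2$. The *gap* of a point is the excess of $x_2$ over the optimal value of (1.1), and $N_m$ denotes the number of iterations needed to make the gap at most $m^{-\nu}$. All arithmetic is exact.

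For fixed $\gamma$, the semi-infinite iterates converge to a point $a(\delta)$ with $0<\delta<\pi$. Our main result, Theorem 9, is that
$$N_m=\frac{\delta^2}{8\pi^2}\,m^2\log_2(m\log m)+O(m^2).$$
The step fraction and the starting point enter the main term only through $\delta$. The simplex method, by comparison, needs fewer than $m$ pivots. Theorem 10 determines how short the steps must be for the count to drop below every positive power of $m$.

The proof rests on the following mechanism. Suppose that the iterates spend $n$ steps approaching a vertex along an edge. They then need about $\log_2n$ steps to leave the vertex, and each of these presses them closer to the next edge. As a result the approach to the next vertex takes about $n+\log_2n$ steps, whatever the fixed value of $\gamma$.

In the next section we find a monotone quantity that forces the iterates into this pattern.

## 2 Estimates for the Step Direction

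Throughout, $m$ is large, and either $\gamma\in(0,1)$ is fixed or $\gamma=\chi/\log m$ with $\chi>0$ fixed. In both cases $c/\log m\le\gamma\le\gamma_0$ for a constant $\gamma_0<1$. Positive constants $c$, $C$, and those implied by $O$ and $\asymp$, may depend on the fixed data but not on $m$ or on the current iterate. We put
$$\lambda=-\log(1-\gamma),$$
so that $\lambda\asymp\gamma$. A tilde marks the value of a quantity after one step.

Let $t_i=a_i^T\Delta x/w_i$. Then $\tilde w_i=(1-t_i)w_i$ and $\max_it_i=\gamma$. A constraint with $t_i=\gamma$ is said to *block* the step. Write $x=ra(\phi)$, let $d_i\in[0,\pi]$ be the angular distance from $\phi$ to $\phi_i$, and put
$$w=\min_iw_i,\qquad\sigma=\sqrt{w+h^2},\qquad S=\sin\phi,\qquad L=\log(h^2/w).$$
We call $L$ the *depth* of $x$. A step increases the depth by at most $\lambda$.

Suppose that $r\ge1/2$, and let $d=\min_id_i\le h/2$. Since $w_i-w=r(\cos d-\cos d_i)\asymp d_i^2-d^2$, we have
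$$w_i=O(\sigma^2+d_i^2)\ \text{ for all }i,\qquad w_i\asymp\sigma^2+d_i^2\ \text{ if }d_i\ge h\text{ or }w\ge h^2.\tag{2.1}$$
At most two indices have $d_i<h$. Treating these separately and comparing the remaining sums with integrals, we obtain
$$\begin{gathered}\sum_i\frac1{w_i}\asymp\frac1w+\frac1{h\sigma},\qquad \sum_i\frac{d_i}{w_i}=O\Big(\frac hw+\frac{\log m}h\Big),\\ Z:=\sum_i\frac1{w_i^2}\asymp\frac1{w^2}+\frac1{h\sigma^3},\qquad\sum_i\frac{d_i^{\,n}}{w_i^2}=O(\sigma^nZ)\quad(n=1,2).\end{gathered}\tag{2.2}$$

Now consider
$$G=\sum_i\frac{\sin\phi_i}{w_i},$$
the derivative of the logarithmic barrier with respect to $x_1$. Because $\nabla G$ is the first column of $H$,
$$\nabla G^T\Delta x=\sum_i\frac{t_i\sin\phi_i}{w_i}=0.\tag{2.3}$$
So $G$ is constant on continuous trajectories, as is well known from the work of Bayer and Lagarias [1]. Near the right half of the boundary, a discrete step increases it.

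**Proposition 1** *Suppose that*
$$S\ge\sigma\log^2m.\tag{2.4}$$
*Then:*

1. *$G\asymp S\big(1/w+1/(h\sigma)\big)$;*
2. *$\|\Delta x\|=O(\gamma\sigma)$ and $\tilde\sigma=O(\sigma)$;*
3. *$\tilde G-G\ge c\gamma^2S/(h\sigma)$. If a constraint of smallest slack blocks the step, then also $\tilde G-G\ge c\gamma^2S/w$.*

**Proof.** Condition (2.4) makes $w$ small, so $r\ge1/2$. Property 1 follows from (2.2) and $|\sin\phi_i-S|\le d_i$.

Write $\Delta x=\xi a(\phi)+\tau a'(\phi)$, so that
$$a_i^T\Delta x=\xi\cos(\phi_i-\phi)+\tau\sin(\phi_i-\phi).$$
By (2.2),
$$\nabla G^Ta(\phi)=(S+O(\sigma))Z,\qquad|\nabla G^Ta'(\phi)|\le\sum_i\frac{(S+d_i)d_i}{w_i^2}=O(S\sigma Z).$$
Hence (2.3) gives $|\xi|\le C_1\sigma|\tau|$ for a constant $C_1$. Let $I$ be the set of indices on the side of $\phi$ toward which the step moves for which $2(C_1+1)\sigma\le d_i\le4(C_1+1)\sigma$. This set has at least $\sigma/h$ elements. For $i\in I$ we have $a_i^T\Delta x\ge\sigma|\tau|$ and $w_i\asymp\sigma^2$, so $t_i\ge c|\tau|/\sigma$. Since $t_i\le\gamma$, it follows that $\tau=O(\gamma\sigma)$. The slack of the nearest constraint changes by $O(\sigma|\tau|)=O(\sigma^2)$. This proves property 2.

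From (2.3) and $1/(1-t)=1+t+t^2/(1-t)$ we get
$$\tilde G-G=\sum_i\frac{\sin\phi_i}{w_i}\,\frac{t_i^2}{1-t_i}.$$
The terms with $i\in I$ contribute at least $cS\tau^2/(h\sigma^3)$. By (2.1),
$$|t_i|=O\big(|\tau|/(\sigma+d_i)\big)\quad\text{if }d_i\ge h\text{ or }w\ge h^2.\tag{2.5}$$
A negative term has $d_i\ge S$ and $|\sin\phi_i|\le d_i$. The negative terms therefore total
$$O\Big(\tau^2\sum_{d_i\ge S}d_i^{-3}\Big)=O\big(\tau^2/(hS^2)\big),$$
which is negligible in comparison. Thus $\tilde G-G$ is at least half the sum of the positive terms.

Let constraint $b$ block the step. If (2.5) applies to $b$, then $|\tau|\ge c\gamma\sigma$, and the terms in $I$ give the first bound in property 3. Otherwise $d_b<h$ and $w_b=O(h^2)$, and term $b$ alone gives that bound. Term $b$ also gives the second bound when $w_b=w$. □

## 3 Trajectories of the Semi-Infinite Problem

Until (2.4) holds, we follow the iterates by comparing them with those of the semi-infinite algorithm. For $x$ in the open disk, put
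$$q=\sqrt{1-r^2},\qquad g=\frac{x_1}{q+q^2},$$
and let $g_0>0$ be the value of $g$ at $x^{(0)}$. Let $D=D(x)$ be the vector from $x$ to the unit circle in the semi-infinite step direction, and put $\ell=\|D\|/q$.

### 3.1 Steps in the Disk

**Proposition 2** *Suppose that $g\ge g_0$, and let $\tilde x=x+\gamma D$. Then*
$$D_1=-\tfrac12gq(1+2q)(1-\ell^2),\tag{3.1}$$
$$\tilde q^{\,2}=(1-\gamma)(1+\gamma\ell^2)q^2,\tag{3.2}$$
$$\frac{\tilde g}g-1=\frac{\frac12q\big(\sqrt{1+\gamma\ell^2}-\sqrt{1-\gamma}\big)^2+\gamma^2\ell^2q^2}{\tilde q+\tilde q^{\,2}}.\tag{3.3}$$
*Moreover $|\ell^{-1}-\ell|\le2/g$. Hence $\ell\asymp1$, $\tilde q\asymp q$, and $\tilde g/g-1\asymp\gamma^2$.*

**Proof.** The matrix $H_\infty$ is the Hessian of the classical integral
$$-\frac1{2\pi}\int_0^{2\pi}\log(1-r\cos\theta)\,d\theta=-\log\frac{1+q}2,$$
whose derivative with respect to $x_1$ is $g$. As in (2.3), $\nabla g^TD=0$. This says that $D_1=-g(2+1/q)x^TD$. Also $\|x+D\|=1$ gives $2x^TD=q^2(1-\ell^2)$. Formulas (3.1) and (3.2) follow. By (3.1),
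$$\tilde x_1/g=\tfrac12q\big((1-\gamma)+(1+\gamma\ell^2)\big)+q^2(1-\gamma+\gamma\ell^2).$$
Subtracting $\tilde q+\tilde q^{\,2}$ yields (3.3). Finally, (3.1) and $|D_1|\le\ell q$ give $|\ell^{-1}-\ell|\le2/g$. □

Vanderbei [9] obtained a nonoptimal limit for starting points near the circle. We need this for an arbitrary starting point off the axis, together with a rate.

**Proposition 3** *For fixed $\gamma$, the semi-infinite iterates $x^{(k)}$ converge to a point $a(\delta)$ with $0<\delta<\pi$. Furthermore $q_k\asymp(1-\gamma^2)^{k/2}$ and $\|x^{(k)}-a(\delta)\|=O(q_k)$.*

**Proof.** By Proposition 2, $g_k$ grows at least geometrically, so $\ell_k-1=O(1/g_k)$ is absolutely summable. Then (3.2) gives the estimate for $q_k$. Summing the step lengths $\gamma\ell_kq_k$ gives convergence at the stated rate. Each $x_1^{(k)}$ is positive, and its relative change in one step is at most $\gamma\ell_k/g_k$ in absolute value. These bounds are summable, so the limit of $x_1^{(k)}$ is positive. □

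### 3.2 Comparison with the Polygon

**Proposition 4** *If $q\ge(\log^2m)/m$, then the step for (1.1) is*
$$\Delta x=\hat\gamma D+O(m^{-10}),\qquad\text{where }\ \hat\gamma=\gamma\big(1+O(h^2/q^2)\big).$$

**Proof.** With $\zeta=\sqrt{(1-q)/(1+q)}\le e^{-q}$, we have
$$(1-r\cos\theta)^{-1}=q^{-1}\sum_{n\in\mathbb Z}\zeta^{|n|}e^{\mathrm in\theta}.$$
The $n$th Fourier coefficient of the integrand of $H_\infty$ is therefore $O\big(q^{-2}(|n|+1/q)e^{-q|n|}\big)$. Only nonzero multiples of $m$ contribute to $H/m-H_\infty$, so this difference is smaller than any power of $1/m$. The eigenvalues of $H_\infty$ lie between $1/8$ and $4q^{-4}$. Hence the two unit step directions also differ by less than any power of $1/m$.

The distance from $x$ to the circle along a unit vector $e$ is
$$-x^Te+\sqrt{(x^Te)^2+q^2},\tag{3.4}$$
which is $2$-Lipschitz in $e$. So the vector $\hat D$ from $x$ to the circle in the direction of $\Delta x$ equals $D+O(m^{-10})$. The polygon contains the unit disk and lies in the disk of radius $\sec(h/2)=1+O(h^2)$. By convexity, $\|x+t\hat D\|\ge1+(t-1)(1-r)$ for $t\ge1$. The ray therefore leaves the polygon at $t=1+O(h^2/q^2)$. □

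## 4 Trajectories Along the Boundary of the Polygon

We now return to (1.1) and use the scaled slacks $u_i=w_i/h^2$. Let $v_j$ be the vertex at which constraints $j$ and $j-1$ are active. Near $v_j$ we use the affine coordinates
$$p=u_j,\qquad s=u_{j-1},$$
which leave the algorithm unchanged. Let $n_i$ be the cyclic distance from $i$ to $j$. The identity
$$a(\theta)\sin h=a_j\sin(\theta-\phi_{j-1})+a_{j-1}\sin(\phi_j-\theta)$$
shows that for $i\neq j$ the gradient of $u_i$ in these coordinates is $O(n_i)$. Taking $\theta=0$, it also shows that
$$x_2=(v_j)_2+\frac{h^2}{\sin h}\,(s\sin\phi_j-p\sin\phi_{j-1}).\tag{4.1}$$
If $r\ge1/2$ and $\phi\in[\phi_{j-1},\phi_j]$, then (2.1) gives
$$u_i\ge c_0n_i^2\qquad(i\ne j,j-1).\tag{4.2}$$
Since $\sum n^{-2}$ converges, the matrix $H$ in the new coordinates is then
$$\operatorname{diag}(p^{-2},s^{-2})+O(1).\tag{4.3}$$

The *corner* $U_j$ is the set of interior points with $p,s\le\eta$. Here $\eta<\min\{e^{-2},(1-\gamma_0)c_0\}$ is a small constant, to be fixed in the proof of Proposition 5. By (4.2), a point has at most two scaled slacks that are at most $\eta$. If it has two, their indices are consecutive and $\phi$ lies between the corresponding angles. In particular, (4.2) and (4.3) hold in $U_j$.

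We call $U_j$ a *right-hand* corner if $0<\phi_{j-1}<\phi_j<\pi$. The angles $\phi_i$ and $\pi$ are multiples of $h/4$, so each nonzero $|\sin\phi_i|$ is at least $\sin(h/4)$. Consecutive sines differ by at most $4\sin(h/4)$. At a right-hand corner, therefore, the objective is $s-\beta p$ up to a shift and a positive factor, where
$$\beta=\sin\phi_{j-1}/\sin\phi_j\in[1/5,5].$$

### 4.1 One Corner and One Edge

In the next two propositions, $L_*$ is a sufficiently large constant.

**Proposition 5** *Start at a point $(p_0,s_0)$ of depth $L$ in a right-hand corner $U_j$. The trajectory leaves $U_j$ after a finite number $n$ of steps, at a point where $u_{j-1}$ is the only scaled slack that is at most $\eta$. Let $L'$ be the depth of that point. Then:*

1. *$\lambda n=L'+\log s_0+O(1)$;*
2. *$L-O(1)\le L'\le L+\lambda\log_2L+O(1)$;*
3. *if $p_0\le s_0$, then $L'=L+\lambda\log_2L+O(1)$;*
4. *if $p_0\le s_0$ and $L\ge L_*$, then one of the $n$ steps is blocked by a constraint of smallest slack.*

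**Proof.** Applying the adjugate of (4.3) to $(\beta,-1)$, we find that for some $\alpha>0$
$$\Delta p=\alpha\beta p^2(1+O(s^2)),\qquad\Delta s=-\alpha s^2(1+O(p^2)).$$
By (4.2), the other constraints have $|t_i|\le\frac14B\alpha(p^2+s^2)$, with a constant $B$ independent of $\eta$. Choose $\eta\le1/B$ so small that both factors $1+O(\cdot)$ above lie in $[3/4,4/3]$. Then $p$ increases and $s$ decreases in $U_j$. An exit can occur only through $p>\eta$, and at that moment the slacks in (4.2) are at least $(1-\gamma_0)c_0>\eta$.

Call a step from a point of $U_j$ *regular* if $s\ge Bp^2$. For such a step $t_{j-1}\ge3\alpha s/4$, while all other $t_i$ are at most $\alpha s/2$. So constraint $j-1$ blocks. With $\rho=p/s$, we get
$$\tilde s=e^{-\lambda}s,\qquad\tilde p=p(1+\gamma\kappa\rho),\qquad\tilde\rho=e^\lambda\rho(1+\gamma\kappa\rho),\tag{4.4}$$
where $\kappa\in[1/10,10]$ varies from step to step. By monotonicity the regular steps come first, and by (4.4) their number $n_1$ is finite.

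A step that is not regular has $\gamma=\max t_i=O(\alpha p^2)$, and so $\Delta p\ge c\gamma$. There are thus $O(1/\gamma)$ such steps, and together they change $\log s$ by $O(1)$. This proves that $n$ is finite and establishes property 1.

Every step in $U_j$ has $\Delta p\ge c\gamma p^2$. If $L<L_*$, it follows that $\lambda n=O(1)$, and properties 2 and 3 are immediate. Assume from now on that $L\ge L_*$. We divide the regular steps into three stages.

*First stage.* If $p_0>s_0$, put $k_1=0$. Otherwise, let $k_1$ be the first $k\le n_1$ with $\rho_k\ge1$, or $n_1$ if there is none. Since $\rho$ grows by a factor of at least $e^\lambda$ per step, $\sum_{k<k_1}\rho_k\le1/\gamma$. Hence
$$p_0\le p_{k_1}\le e^{10}p_0,\qquad\rho_{k_1}\le11e^\lambda .$$
For large $L_*$ these bounds imply that $p_{k_1}\le\eta$ and $s_{k_1}\ge Bp_{k_1}^2$. So $k_1<n_1$ and $\rho_{k_1}\ge1$. The step taken at time $k_1$ proves property 4. In both cases,
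$$s_{k_1}\asymp e^{-L}.$$

*Second stage.* Put $y=\gamma\rho$. By (4.4),
$$y(1+y/10)\le\tilde y\le C\max\{y,1\}^2.\tag{4.5}$$
Let $k_2$ be the first $k\in[k_1,n_1]$ with $y_k\ge100$, or $n_1$ if there is none. We have $1/y_{k_1}\le1/\gamma$, and while $y<100$ each step reduces $1/y$ by at least $1/110$. So $k_2-k_1=O(1/\gamma)$. Writing $l=n_1-k_2$, we conclude that
$$L'=L+\lambda l+O(1).\tag{4.6}$$

*Third stage.* From time $k_2$ on, each regular step at least squares $y/10$. If $l\ge1$, this gives
$$10^{2^{l-1}}\le y_{n_1-1}\le1/s_{n_1-1}\le Ce^{L+\lambda l}.$$
Hence $l\le\log_2L+O(1)$, and property 2 follows from (4.6).

If $p_0\le s_0$, then $y_{k_2}=O(1)$, so (4.5) gives $\log y_{n_1}\le C2^l$. At time $n_1$ either $p>\eta$ or $s<Bp^2$. In both cases $p^2\ge cs$, and therefore
$$y_{n_1}^2\ge c\gamma^2/s_{n_1}\ge c\gamma^2e^L.$$
It follows that $L\le C2^l(1+\log(1/\gamma))$. Thus $\lambda l\ge\lambda\log_2L-O(1)$, which gives property 3. □

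**Proposition 6** *Let $U_j$ be a right-hand corner. Start at a point of depth at least $L_*$ at which $u_j$ is the only scaled slack that is at most $\eta$. Then the trajectory enters $U_j$ within $O(1/\gamma)$ steps, during which $u_j$ stays within a factor $2$ of its initial value. On entry, $p\le s$ and $s\asymp1$.*

**Proof.** As long as $p$ is the only scaled slack that is at most $\eta$, (2.1) gives $s\asymp1$ and $u_i\ge cn_i^2$ for all $i\ne j$. The matrix $H$ is then $\operatorname{diag}(p^{-2},0)+O(1)$. For small $p$, its adjugate shows that $\Delta s<0$ and $\Delta p=O(p^2|\Delta s|)$. Consequently all $t_i$ are $O(|\Delta s|)$, while $t_{j-1}\asymp|\Delta s|$. So $|\Delta s|\asymp\gamma$.

There can be only $O(1/\gamma)$ such steps, and each multiplies $p$ by $1+O(\gamma p)$. For large $L_*$, induction shows that $p$ stays within a factor $2$ of its initial value. The other neighboring slack, $u_{j+1}=\text{const}+2p\cos h-s$, increases. The next slack to fall to $\eta$ or below is therefore $s$, and when it does, $s>(1-\gamma)\eta\ge2e^{-L_*}\ge p$. □

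### 4.2 From Corner to Corner

Put $j_*=\lceil3\log^2m\rceil$.

**Proposition 7** *Fix $\bar\phi<\pi$. Start at a point with*
$$w\ge h^2,\qquad0<\phi\le\bar\phi,\qquad S\ge\sigma\log^3m.$$
*Then there is an integer*
$$J=\frac\phi h+O\Big(\frac\sigma{\gamma h}+\log^2m\Big)=(1+o(1))\frac\phi h$$
*such that the trajectory enters the corners $U_{j_*+J},U_{j_*+J-1},\dots,U_{j_*}$ in turn, at times $T_0<\dots<T_J$, with $T_0=O(\gamma^{-2}\log m)$. Between consecutive entries it stays within $O(h)$ of the corner last entered. The depths $L_i$ at the times $T_i$ satisfy*
$$L_{i+1}=L_i+\lambda\log_2L_i+O(1),\qquad\lambda(T_{i+1}-T_i)=L_{i+1}+O(1),\tag{4.7}$$
$$2+c\gamma^2i\le L_i\le C(i+1)\log(i+2).\tag{4.8}$$

**Proof.** Let $\Lambda$ be a large constant, to be chosen below. We first show that the depth soon exceeds $\Lambda$. In this first part, subscripts count iterations and constants may depend on $\Lambda$.

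Suppose that iterates $0,\dots,k$ have depth at most $\Lambda$, satisfy (2.4), and have $S\in[S_0/2,2S_0]$. At these iterates Proposition 1 gives $G\asymp S_0/(h\sigma)$ and $\tilde G\ge(1+c\gamma^2)G$. Hence
$$\sigma_l\le C\sigma_0(1+c\gamma^2)^{-l}\qquad(l\le k).$$
By property 2 of that proposition, $\sigma_{k+1}=O(\sigma_0)$, and the distance traveled up to iterate $k+1$ is $O(\sigma_0/\gamma)=o(S_0)$. So iterate $k+1$ also satisfies (2.4) and has $S\in[S_0/2,2S_0]$. Since $\sigma\ge h$, this induction must end within $O(\gamma^{-2}\log m)$ steps. It ends at a point $z$ of depth in $(\Lambda,\Lambda+\lambda]$ and angle $\phi(z)=\phi+O(\sigma_0/\gamma)$.

Next consider any stretch of the trajectory that begins at $z$ and consists of points with $w\le\eta h^2$ and angles in $[(j_*-1)h,\phi(z)+3h]$. These points satisfy (2.4). They also have $S=O(S(z))$, because $\bar\phi<\pi$. By Proposition 1, $G\asymp Se^L/h^2$ along the stretch, and $G$ increases. Therefore
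$$L\ge\Lambda-C_2+\log\big(G/G(z)\big)\ge\Lambda-C_2,\tag{4.9}$$
where $C_2$ does not depend on $\Lambda$. Choose $\Lambda=L_*+C_2$.

We can now apply Propositions 5 and 6 alternately. If $z$ is in a corner, the trajectory leaves it within $O(1/\gamma)$ steps, at bounded depth. It then follows an edge into a corner, which we name $U_{j_*+J}$. Thus $L_0=O(1)$, and $J$ and $T_0$ are as stated. From each corner $U_j$ with $j>j_*$ it exits along edge $j-1$. The exit depth is at least $L_*$ by (4.9), so Proposition 6 carries it into $U_{j-1}$ with $p\le s\asymp1$. Throughout this passage $u_{j-1}\le\eta$, so the iterates stay within $O(h)$ of $U_j$ and the stretch can be extended. Properties 1 and 3 of Proposition 5, with Proposition 6, give (4.7).

By property 4 of Proposition 5 and property 3 of Proposition 1, $G$ grows by a factor of at least $1+c\gamma^2$ in each of these corners. With (4.9), this gives the lower bound in (4.8). By (4.7), $\sqrt{L_i}$ increases by at most a constant per corner. So $\log L_i=O(\log(i+2))$, and summing (4.7) gives the upper bound. □

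### 4.3 The Last Few Vertices

A crude estimate suffices for the remaining iterations.

**Proposition 8** *Start at a point whose gap is at most $R^2h^2\le1/4$ and whose depth is at most $\bar L$, where $R\ge1$ and $\bar L\ge2$. Then the gap is at most $m^{-\nu}$ after $O(R^6\gamma^{-4}\bar L+\gamma^{-1}\log m)$ steps.*

**Proof.** All iterates have $x_2\le-3/4$. The step is a positive multiple of the minimizer of $e_2$ over the vectors $e=(e_1,e_2)$ with $e^THe\le1$, and $\Delta x^TH\Delta x=\sum t_i^2\ge\gamma^2$. Hence
$$-\Delta x_2\ge\gamma\max\{-e_2:e^THe\le1\}.$$
Choose $j$ with $\phi\in[\phi_{j-1},\phi_j]$, and let $f_p,f_s$ be the coefficients of $p,s$ in (4.1). Each is either zero or at least $h^2/4$ in absolute value. Taking $e$ along the $p$ and $s$ axes and using (4.3), we get
$$-\Delta x_2\ge c\gamma\max\big\{|f_p|\min(p,1),\ |f_s|\min(s,1)\big\}.$$
If $v_j$ is optimal, then $f_p,f_s\ge0$ and the gap is $f_pp+f_ss$. If $v_j$ is not optimal, then both coefficients are nonzero. So every step taken outside the corners of nonoptimal vertices reduces the gap by at least $c\gamma\min(\text{gap},h^2)$. Call these steps *good*.

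In a right-hand corner $U_j$ the gap is at least $h^2/8$. To see this, use (4.1) to compare with $v_{j-1}$, which has $s=0$ and $p=1+o(1)$. The corners of nonoptimal vertices on the left are handled by reflection. Once the gap is below $h^2/8$, therefore, all steps are good, and $O(\gamma^{-1}\log m)$ more of them suffice.

Before that time there are at most $M=O(R^2/\gamma)$ good steps. The exit point from a corner of a nonoptimal vertex lies in no corner, so there are at most $M+1$ visits to such corners. Each good step, and by Proposition 5 each visit, increases $\sqrt{\max(L,2)}$ by at most a constant. The depth on entering or leaving a corner is thus $O(\bar L+M^2)$, and each visit lasts $O((\bar L+M^2)/\gamma)$ steps. Summing over the visits completes the proof. □

## 5 Iteration Counts

### 5.1 Fixed Steps

**Theorem 9** *Fix $0<\gamma<1$, $\nu\ge2$, and $x^{(0)}$ in the open unit disk with $x_1^{(0)}>0$. Let $a(\delta)$, $0<\delta<\pi$, be the limit of the semi-infinite iterates. Then, as $m\to\infty$,*
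$$N_m=\frac{\delta^2}{8\pi^2}\,m^2\log_2(m\log m)+O(m^2).$$
*Moreover, for each fixed $t>0$, iterate number $\lfloor tm^2\log_2m\rfloor$ for (1.1) converges to*
$$a\big(\max\{\delta-2\pi\sqrt{2t},\,0\}\big).$$

**Proof.** Let $k'$ be the first index at which the semi-infinite trajectory has $q\le(\log m)^{-4}$. By Proposition 3, $k'=O(\log\log m)$ and $q_{k'}\asymp(\log m)^{-4}$.

On the disk $\{q\ge(\log m)^{-5}\}$, the map $x\mapsto x+\gamma D(x)$ is Lipschitz with constant $(\log m)^{O(1)}$. This follows from (3.4), the eigenvalue bounds for $H_\infty$, and the bound $O(q^{-6})$ on the derivatives of $H_\infty$. By Proposition 4, an iteration for (1.1) differs from this map by $O(h^2\log^{10}m)$ on that disk. By induction, the two trajectories differ by at most $h^2(\log m)^{O(k')}\le h$ up to time $k'$.

Iterate $k'$ for (1.1) therefore has
$$w\ge h^2,\qquad\sigma\asymp(\log m)^{-4},\qquad\phi=\delta+O\big((\log m)^{-4}\big).$$
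Proposition 7 applies from this point, with
$$J=\frac{\delta m}{2\pi}+O\Big(\frac m{\log^4m}\Big).\tag{5.1}$$

We now solve the recursion (4.7). The lower bound in (4.8) gives $\log_2L_i\ge\log_2i-O(1)$. Summing (4.7), we obtain $L_i\ge\lambda i\log_2i-O(i)$. Together with (4.8), this shows that $L_i\asymp i\log i$ for $i\ge2$. Hence $\log_2L_i=\log_2(i\log i)+O(1)$, and a second summation gives
$$L_i=\lambda\,i\log_2(i\log i)+O(i).\tag{5.2}$$
When this is substituted into the second relation in (4.7), the factor $\lambda$ cancels. Thus
$$T_i-T_0=\tfrac12i^2\log_2(i\log i)+O(i^2)\qquad(2\le i\le J).\tag{5.3}$$

At time $k'+T_J$ the iterate is in $U_{j_*}$, where the gap is of order $h^2\log^4m$ and so exceeds $m^{-\nu}$. Its depth is $O(m\log m)$. Proposition 8 with $R=O(\log^2m)$ now gives
$$0\le N_m-(k'+T_J)=O(m\log^{13}m).$$
Since $k'+T_0=O(\log m)$, the formula for $N_m$ follows from (5.1) and (5.3).

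Finally, uniformly for $i\le J$, we have $T_i/(m^2\log_2m)=\frac12(i/m)^2+o(1)$. The iterates between entries $i$ and $i+1$ equal $a(\delta-2\pi i/m)+o(1)$. This proves the last assertion for $t<\delta^2/(8\pi^2)$. For larger $t$, and at the endpoint, it follows because $x_2$ decreases along the trajectory. □

### 5.2 Short Steps

By Theorem 9, no fixed step fraction avoids the order $m^2\log m$. We now let $\gamma$ tend to zero with $m$. Define
$$\chi_*=-2\log\left(1-\frac1{\sqrt{1+g_0^2}}\right),$$
where, as before, $g_0$ is the value of $x_1/(q+q^2)$ at $x^{(0)}$.

**Theorem 10** *Fix $\chi>0$, $\nu\ge2$, and $x^{(0)}$ in the open unit disk with $x_1^{(0)}>0$. If (1.1) is solved with $\gamma=\chi/\log m$, then*
$$\lim_{m\to\infty}\frac{\log N_m}{\log m}=2\max\Big\{1-\frac{\chi_*}\chi,\ 0\Big\}.$$

**Proof.** Follow the iterates for (1.1) until the first time $k_*$ at which
$$q<(\log^2m)/m\qquad\text{or}\qquad g>\log^4m.$$
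By Proposition 4, each step before $k_*$ is a semi-infinite step with fraction $(1+o(1))\gamma$, followed by a displacement of size $O(m^{-10})$. While $g\ge g_0$, the displacement changes $\log q$, $\log x_1$, and $\log g$ by $O(m^{-8})$, which is negligible in all the estimates below. By Proposition 2 and induction, each step increases $\log g$ by an amount of order $\gamma^2$ and changes $\log q$ and $\log x_1$ by $O(\gamma)$. In particular, $k_*$ is finite and $g\le2\log^4m$ at time $k_*$.

During the first $k'=\lceil\gamma^{-3/2}\rceil$ steps, $g=g_0+o(1)$, while $\log q$ and $\log x_1$ change by $o(1/\gamma)$. So $k'<k_*$. For each $\epsilon>0$, the set
$$\{g_0\le g\le2g_0,\ \ -1+\epsilon\le x_2\le x_2^{(0)}\}$$
is a compact subset of the open disk. On it, $D_2$ is negative and bounded away from zero, so the iterates leave it within $O_\epsilon(1/\gamma)$ steps. It follows that $x_2=-1+o(1)$, $x_1=o(1)$, and $q=o(1)$, uniformly for $k'\le k\le k_*$.

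Consider a step with $k'\le k<k_*$. Since $x^TD=O(q^2)$ and $\|D\|\asymp q$, we have $D_2=o(q)$. Also $D_1<0$. Indeed, if $D_1\ge0$, then (3.1) would give $2x^TD=q^2(1-\ell^2)\le0$, although $x_1D_1\ge0$ and $x_2D_2>0$. Hence $D_1=-(1+o(1))\ell q$, and (3.1) becomes
$$g=(1+o(1))\frac{2\ell}{1-\ell^2}.$$
Put $\psi=\arctan g$, which is bounded away from zero. The last formula shows that $\ell=(1+o(1))\tan(\psi/2)$. By (3.3), $\tilde g/g-1=(1+o(1))\gamma^2(1+\ell^2)^2/8$. The changes in one step are therefore
$$\Delta\psi=(1+o(1))\frac{\sin^2\psi}g\cdot\frac{\gamma^2(1+\ell^2)^2}8=(1+o(1))\frac{\gamma^2\ell^2}{2g},\qquad\Delta\log x_1=-(1+o(1))\frac{\gamma\ell}g.$$
The derivative of $\log(1-\cos\psi)$ is $\cot(\psi/2)$, so
$$\gamma\,\Delta\log x_1=-(2+o(1))\,\Delta\log(1-\cos\psi).$$
The errors are uniform, and $\log(1-\cos\psi)$ is increasing and bounded. Summing from $k'$ to $k_*$, we find that at time $k_*$
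$$\gamma\log x_1=-\chi_*-2\log(1-\cos\psi)+o(1).$$
In particular,
$$x_1\ge m^{-\chi_*/\chi-o(1)},\qquad\text{and}\qquad x_1=m^{-\chi_*/\chi+o(1)}\ \text{ if }g>\log^4m.\tag{5.4}$$
At this time we also have $q\ge c(\log^2m)/m$, so $w\ge h^2$ and $\sigma\asymp q\asymp x_1/g$.

Suppose that $\chi>\chi_*$. By (5.4), $q\ge m^{-\chi_*/\chi-o(1)}$, so the stopping condition met at $k_*$ must be $g>\log^4m$. Then $S\ge c\sigma\log^4m$, and Proposition 7 applies with
$$J=m^{1-\chi_*/\chi+o(1)}.$$
Since $\gamma=m^{-o(1)}$, (4.7) and (4.8) give $T_J=J^2m^{o(1)}$ and $L_J=Jm^{o(1)}$. The gap still exceeds $m^{-\nu}$ on entry to $U_{j_*}$, and by Proposition 8 at most $Jm^{o(1)}$ further steps are needed. As $k_*=O(\gamma^{-2}\log\log m)$, we conclude that $N_m=J^2m^{o(1)}$.

Suppose instead that $\chi\le\chi_*$. If $g>\log^4m$ at time $k_*$, then (5.4) gives $x_1\le m^{-1+o(1)}$. Otherwise $q\le m^{-1+o(1)}$. Since $x_1\asymp gq$ and $g_0\le g\le2\log^4m$, both bounds hold in either case. The gap is then at most
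$$1+x_2+h^2\le x_1^2+q^2+h^2\le m^{-2+o(1)}.$$
Proposition 8 with $R=m^{o(1)}$ and $\bar L=2$ gives $N_m=m^{o(1)}$. □

**Remarks:** (1) Theorem 9 describes the passage between the two iterated limits compared in [9]. On the time scale $m^2\log_2m$, the iterates start at the semi-infinite limit $a(\delta)$, traverse an angle $2\pi\sqrt{2t}$ by time $t$, and arrive at the optimum at time $\delta^2/(8\pi^2)$.

(2) By (5.2), for fixed $\gamma$ the smallest slack falls to $e^{-\Theta(m\log m)}$, although the polygon is nearly round and the starting point is fixed. The assumption of exact arithmetic therefore matters, and we make no claim about iteration counts in fixed precision.

(3) Starting points on the $x_2$ axis are excluded from both theorems, since the semi-infinite iterates from such points converge to the optimum. Starting near the center helps only slowly: as $x^{(0)}$ approaches the origin, $\chi_*=4\log(1/|x_1^{(0)}|)+O(1)$.
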